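# Shared Samples - A Sharp Threshold for Bi-Fidelity Trust-Region Steps in Optimization Under Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bi-fidelity optimizers such as BISTRO propose steps by minimizing a sampled low-fidelity objective that is corrected with a sampled high-fidelity gradient. Running both models on the same samples uses curvature and correlation at once, but it couples the gradient to the model being minimized. We determine how many samples make this safe. Suppose that, in every scenario, the low-fidelity objective has condition number at most $\kappa$ and matches the high-fidelity curvature to relative error $\varepsilon$. For quadratic objectives, the iteration converges with suitable learning rates if the number of low-fidelity samples exceeds

$$\frac{\kappa-1}{2}\left(\frac{1}{\sqrt{1-\varepsilon^2}}-1\right).$$

For every sample size below this value, there is a problem on which it diverges for every constant learning rate. The threshold depends neither on the dimension nor on the number of high-fidelity samples. For general smooth, strongly convex objectives, the critical sample size rises from order $\varepsilon^2\kappa$ to order $\varepsilon^2\kappa^2$. For quadratics, correcting with the multilevel Monte Carlo gradient removes the threshold.

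## 1. Introduction

A low-fidelity simulation can lower the cost of optimization under uncertainty in two ways. Its curvature in the design variable suggests good steps, and its correlation with the high-fidelity simulation cancels sampling noise. The BISTRO algorithm of Dixon, Bomarito, Warner, and Gorodetsky [1] uses these in sequence: a trust-region phase is followed by variance-reduced stochastic gradient descent.

The trust-region phase offers a simple way to use both together. Each iteration draws $N$ high-fidelity samples for a gradient and $K$ low-fidelity samples for a model. The analysis in [1] takes the two sets to be independent, but its authors suggest that in practice the same samples can serve both. With identical models and identical samples, the correction then vanishes and the sampled problem is solved in one step.

We ask when this sharing is safe. A step that decreases the sampled objective need not decrease the true one on average. Section 6 gives a two-dimensional quadratic problem with perfectly correlated fidelities on which the mean step points away from the solution. A smaller learning rate cannot repair this, but enough low-fidelity samples can.

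Our contributions are:

- The exact sample-size threshold for quadratic objectives, with or without a proximal term (Theorems 1 and 2).
- Upper and lower bounds, matching up to a universal constant, for nonquadratic objectives (Theorems 4 and 5). These show that nonlinearity costs one more factor of the condition number.
- A change to the correction that is stable at every sample size on quadratics and uses only estimators that BISTRO already draws (Theorem 6).

Section 2 gives background and Section 3 reviews related work. Section 4 defines the iteration, Section 5 states the theorems, and Section 6 works out examples. Proofs are in the appendices.

## 2. Background

### 2.1. The corrected low-fidelity function

Let $J_H(x,\xi)$ and $J_L(x,\xi)$ be the high- and low-fidelity objectives, with design $x\in\mathbb R^d$ and random scenario $\xi$. The risk metrics are $\mathbf R_H=\mathbb E[J_H]$ and $\mathbf R_L=\mathbb E[J_L]$, and $\hat{\mathbf R}^N_H$ and $\hat{\mathbf R}^K_L$ are sample averages. Up to a constant, the first-order corrected function [1, 2] at $x_k$ is

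$$\hat{\mathbf R}_C(x)=\hat{\mathbf R}_L^K(x)+\big(\nabla\hat{\mathbf R}_H^N(x_k)-\nabla\hat{\mathbf R}_L^K(x_k)\big)^\top(x-x_k).\tag{1}$$

The multilevel Monte Carlo (MLMC) gradient [3] is

$$\nabla\hat{\mathbf R}_{ML}=\nabla\hat{\mathbf R}_H^N-\nabla\hat{\mathbf R}_L^N+\nabla\hat{\mathbf R}_L^M,\tag{2}$$

where the $M$ samples are independent of all others.

### 2.2. Three standard inequalities

The Kantorovich inequality [15] states that a Hermitian positive definite $S$ with condition number at most $k$ satisfies

$$\|u\|\,\|Su\|\le\frac{k+1}{2\sqrt k}\,\langle u,Su\rangle.\tag{3}$$

Next, let $y$ be a square-integrable symmetric function of i.i.d. variables $\xi_1,\dots,\xi_K$, and write $\mathbb E[y\mid\xi_i]=\mathbb Ey+w(\xi_i)$. The Hájek projection [16] gives

$$\mathbb E\|y-\mathbb Ey\|^2\ge K\,\mathbb E\|w\|^2.\tag{4}$$

Finally, call a function $\ell$-smooth if its gradient is $\ell$-Lipschitz. A nonnegative $\ell$-smooth function satisfies

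$$\|\nabla f\|^2\le2\ell f.\tag{5}$$

## 3. Related Work

Existing analyses of sampled curvature mostly remove or suppress the coupling between gradient and model. Table 1 compares the closest ones.

**Table 1.** How the coupling is handled.

| Work | Curvature model | Device |
|---|---|---|
| Dixon et al. [1] | sampled low-fidelity objective | independent samples |
| Roosta-Khorasani and Mahoney [4] | sampled Hessian | concentration, order $\kappa\log d$ Hessian samples |
| Bollapragada et al. [5] | sampled Hessian | independent samples |
| Goldshlager et al. [6] | sampled Fisher matrix | squared volume sampling |
| Woodworth et al. [9] | fixed proxy | no resampling of the model |
| Davis and Drusvyatskiy [10] | sampled model | proximal weight above the model error |
| **This work** | sampled low-fidelity objective | exact threshold for shared i.i.d. samples |

Goldshlager et al. [6] identify the coupling as the main obstacle to analyzing subsampled natural gradient methods. They prove convergence at any batch size after replacing uniform sampling with volume sampling. Tatzel et al. [7] and Nayak et al. [8] study same-batch bias in deep learning and propose corrections. We know of no earlier exact stability threshold for i.i.d. samples and an inexact curvature model.

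Several ingredients have precedents. For one sample and no proximal term, our sufficient condition is an angle condition of the kind Strang found for products of positive definite matrices [13]. Mourtada and Rosasco [12] use exchangeability to obtain dimension-free bounds for ridge regression, and their bounds contain the factor we call $\kappa_K$. The squared ratio of Hessian error to strong convexity appears in upper bounds under Hessian similarity [11]. Theorem 5 shows that it cannot be avoided here, even under a relative error bound. The Lyapunov function in Appendix C adapts the noise-perturbed potentials of Hofbauer and Sandholm [14].

We do not use the trust-phase analysis of [1]. It treats a Hessian averaged along the step as independent of the gradient that produces the step. This is valid for quadratic low-fidelity models. Appendix F shows that its conclusion can fail otherwise.

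## 4. Shared-Sample Trust Phase - Algorithm

Fix $1\le N\le K$, a proximal weight $\rho\ge0$, and deterministic learning rates $\lambda_k>0$.

> **Algorithm 1.** For $k=0,1,\dots$:
> 1. Draw fresh i.i.d. scenarios $\xi_1,\dots,\xi_K$.
> 2. Form (1), using all $K$ scenarios for $J_L$ and the first $N$ of them for $J_H$.
> 3. Set $s_k=\arg\min_s\ \hat{\mathbf R}_C(x_k+s)+\frac\rho2\|s\|^2$.
> 4. Set $x_{k+1}=x_k+\lambda_ks_k$.

The case $\rho=0$ is the BISTRO trust phase with shared samples and an unbounded trust region, which is the radius used in the theory of [1]. A positive $\rho$ is the Levenberg–Marquardt form of a trust region. We study this phase without the switch to gradient descent.

## 5. Theoretical Results

Write $D=J_H-J_L$ for the discrepancy. Both objectives are differentiable in $x$, with square-integrable values and gradients.

**Assumption 1.** There are constants $0\le c\le L$, with $c+\rho>0$, such that $J_L(\cdot,\xi)$ is $c$-strongly convex and $L$-smooth for every $\xi$. The mean $\mathbf R_L$ is strongly convex.

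**Assumption 2.** There is $\varepsilon\in[0,1)$ such that both functions $\varepsilon J_L(\cdot,\xi)\pm D(\cdot,\xi)$ are convex for every $\xi$.

For twice differentiable objectives, Assumption 2 reads

$$(1-\varepsilon)\nabla^2J_L\preceq\nabla^2J_H\preceq(1+\varepsilon)\nabla^2J_L.$$

Let $x^*$ minimize $\mathbf R_H$, and put $\mathbf R_\star=\mathbf R_H(x^*)$ and $W=\mathbb E\|\nabla J_H(x^*,\xi)\|^2$. When $c>0$, let $\kappa=L/c$. Define

$$\kappa_K=1+\frac{L-c}{K(c+\rho)},\qquad q=\varepsilon\,\frac{\kappa_K+1}{2\sqrt{\kappa_K}},\qquad K_\star=\frac{L-c}{2(c+\rho)}\left(\frac1{\sqrt{1-\varepsilon^2}}-1\right).$$

The inequality $q<1$ is equivalent to $(\kappa_K-1)/(\kappa_K+1)<\sqrt{1-\varepsilon^2}$, and hence to $K>K_\star$. Likewise $q>1$ exactly when $K<K_\star$.

### 5.1. Quadratic Objectives

Translate so that $x^*=0$, and write

$$\nabla^2J_L=A(\xi),\qquad\nabla J_H(x,\xi)=(A(\xi)+B(\xi))x+b(\xi).$$

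Then $-\varepsilon A\preceq B\preceq\varepsilon A$ and $\mathbb Eb=0$. A subscript $i$ denotes evaluation at $\xi_i$, a hat denotes the average over all $K$ samples, and $\bar A=\mathbb EA$. By exchangeability,

$$\mathbb E[s_k\mid x_k]=-(Tx_k+\beta),\qquad T=\mathbb E[(\hat A+\rho)^{-1}(A_1+B_1)],\qquad\beta=\mathbb E[(\hat A+\rho)^{-1}b_1].\tag{6}$$

Neither $T$ nor $\beta$ depends on $N$. The matrix $T$ need not be symmetric.

**Theorem 1 (Convergence above the threshold).** *Let the objectives be quadratic and satisfy Assumptions 1–2, and let $K>K_\star$. Then every eigenvalue of $T$ has positive real part, and $x_\infty=-T^{-1}\beta$ satisfies*

$$\mathbf R_H(x_\infty)-\mathbf R_\star\le\frac{LW}{(1-q)^2K^2(c+\rho)^2}.$$

*There is $\bar\lambda>0$ such that $\mathbb E\|x_k-x_\infty\|^2\to0$ whenever $\lambda_k\le\bar\lambda$, $\sum_k\lambda_k=\infty$, and $\lambda_kW\to0$.*

*Proof.* See Appendix A.

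**Theorem 2 (Divergence below the threshold).** *Let $K<K_\star$. There is a quadratic problem with finitely many scenarios, satisfying Assumptions 1–2 with $W=0$, on which*

$$\mathbb E[\mathbf R_H(x_k)-\mathbf R_\star]\to\infty$$

*for every $N\le K$, every $x_0$ outside a hyperplane, and all learning rates with $\sum_k\lambda_k=\infty$. If $\rho=0$ and $K\le\varepsilon^2\kappa/120$, such a problem exists in dimension two.*

*Proof.* See Appendix B.

Thus, in the worst case, $K$ shared samples act exactly like one sample with condition number $\kappa_K$. Stability is bought with low-fidelity samples alone, and one high-fidelity sample per iteration is enough.

Samples and regularization enter only through the product $K(c+\rho)$. For small $\varepsilon$, this product must exceed about $\varepsilon^2(L-c)/4$. Even for $K=1$, the required proximal weight is therefore of order $\varepsilon^2L$, although the Hessian error can be as large as $\varepsilon L$. The case $c=0$ covers singular scenario Hessians.

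Full sharing also gives an explicit rate.

**Corollary 3 (Linear rate).** *In Theorem 1, let $\rho=0$, $N=K$, $W=0$, and $\lambda_k=\lambda\le(1-q)/(1+\varepsilon^2\kappa)$. Then*

$$\mathbb E[\mathbf R_H(x_k)-\mathbf R_\star]\le\frac{1+\varepsilon}{1-\varepsilon}\,\big(1-\lambda(1-q)\big)^k\,(\mathbf R_H(x_0)-\mathbf R_\star).$$

*Proof.* See Appendix A.

For example, if $\varepsilon^2\kappa\le1/4$, then one shared sample per iteration gives a rate that does not depend on $\kappa$.

### 5.2. General Objectives

We now drop the quadratic structure and take $\rho=0$ and $N=K$.

**Theorem 4 (Convergence for general objectives).** *Let Assumptions 1–2 hold with $\varepsilon\le1/2$, and let $K\ge(16\varepsilon\kappa)^2$. Put $\theta=\min\{1/8,\ 1/(51\varepsilon^2\kappa)\}$. If $\lambda_k\le\theta/(16\kappa(1+\varepsilon\kappa)^2)$ for all $k$, then*

$$\mathbb E[\mathbf R_H(x_k)-\mathbf R_\star]\le4\kappa_K\left[(\mathbf R_H(x_0)-\mathbf R_\star)\prod_{i<k}\Big(1-\frac{\theta\lambda_i}{8}\Big)+\frac{16W}{\theta cK}\right].$$

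*Proof.* See Appendix C.

**Theorem 5 (Convergence to a wrong point).** *Let $K\le(\varepsilon\kappa/256)^2$. There is a problem satisfying Assumptions 1–2 in which every $J_H(\cdot,\xi)$ and every $J_L(\cdot,\xi)$ is minimized at $x^*$, together with a point $x^\dagger\ne x^*$ and a constant $C$, such that*

$$\mathbb P(x_k\to x^\dagger)\ge1-C\Big(\|x_0-x^\dagger\|^2+\sum_k\lambda_k^2\Big)$$

*for all learning rates in $(0,1]$ with $\sum_k\lambda_k=\infty$.*

*Proof.* See Appendix D.

For $\varepsilon\le1/2$, the critical sample size is therefore of order $1+\varepsilon^2\kappa^2$, against $1+\varepsilon^2\kappa$ for quadratics. A sample size that stabilizes every quadratic problem in the class can be too small by a factor of order $\kappa$. The universal constants have not been optimized.

### 5.3. Correcting with the MLMC Gradient

BISTRO draws $\nabla\hat{\mathbf R}_L^M$ during its trust phase but does not use it in the step. Using it removes the quadratic threshold.

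**Theorem 6 (Stability at every sample size).** *Let the objectives be quadratic and satisfy Assumptions 1–2 with $\rho=0$. Replace $\nabla\hat{\mathbf R}_H^N(x_k)$ in (1) by the MLMC gradient (2). For every $1\le N\le K$, the iterates converge in mean square whenever $\lambda_k\to0$ and $\sum_k\lambda_k=\infty$. The limit is $x^*$ if $\nabla D(x^*,\xi)$ does not depend on $\xi$.*

*Proof.* See Appendix E.

## 6. Results

The examples in this section are evaluated in closed form, with $\rho=0$.

### 6.1. Quadratic Toy Problem

Let $\xi=\pm1$ with equal probability, and let

$$J_L(x,\xi)=\frac14\,x^\top\begin{pmatrix}101&99\xi\\99\xi&101\end{pmatrix}x,\qquad J_H(x,\xi)=J_L(x,\xi)-\frac32(x_1^2-x_2^2).$$

Here $c=1$, $L=100$, $\varepsilon=0.3$, and $W=0$. The discrepancy is deterministic, so the fidelities are perfectly correlated.

Since $\mathbb E[A^{-1}]=0.505\,I$, one shared sample gives $T=\operatorname{diag}(-0.515,\ 2.515)$. The mean of the first coordinate is multiplied by $1+0.515\lambda_k$ at each iteration. The MLMC correction changes the matrix to $0.505\operatorname{diag}(47.5,\ 53.5)$, which is stable. Alternatively, $K_\star\approx2.39$, so three low-fidelity samples suffice for every quadratic problem with these constants.

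### 6.2. Safe Sample Sizes

Table 2 lists the smallest $K$ that is safe for all quadratic problems with $\kappa=10^4$, in every dimension.

**Table 2.** Exact sample sizes.

| $\varepsilon$ | 0.01 | 0.1 | 0.3 | 0.5 |
|---|---|---|---|---|
| $K_\star$ | 0.25 | 25.19 | 241.40 | 773.43 |
| Smallest safe $K$ | 1 | 26 | 242 | 774 |

## 7. Conclusion

Sharing samples lets a bi-fidelity step use curvature and correlation together, but it can reverse the mean step. We found the exact number of low-fidelity samples that prevents this for quadratic objectives, and its order for general objectives. The two orders differ by a factor of the condition number.

The results concern the trust phase and leave the guarantees for BISTRO's gradient phase unchanged. We have not treated the boundary case $K=K_\star$, an active trust-region constraint, or partial sharing for nonquadratic objectives.

## Appendix A. Convergence Above the Threshold

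For square-integrable $\mathbb C^d$-valued functions of one scenario, write $\langle f,g\rangle=\mathbb E[f^*g]$, $\|f\|^2=\langle f,f\rangle$, and $\|f\|_A^2=\langle f,Af\rangle$. Vectors are identified with constant functions, so $\|v\|_A^2=v^*\bar Av>0$ for $v\neq0$. Assumption 2 gives

$$|\langle f,Bg\rangle|\le\varepsilon\|f\|_A\|g\|_A.\tag{7}$$

The following lemma reduces the $K$-sample linear system to two dimensions.

**Lemma A.** *Let $y=(\hat A+\rho)^{-1}\hat f$, and suppose $\mathbb Ey=\sigma v$ with $\sigma\in\mathbb C$ and $0\ne v\in\mathbb C^d$. There are a function $t$ and a number $r>0$ such that*

$$\langle t,f\rangle=\sigma(\|v\|_A^2+\rho r),\qquad\langle t,Av\rangle=\|v\|_A^2,$$

$$\|t\|_A\le\frac{\kappa_K+1}{2\sqrt{\kappa_K}}\|v\|_A,\qquad\|t-\mathbb Et\|\le\frac{\sqrt L}{K(c+\rho)}\|v\|_A.$$

*Proof.* By scaling, take $\|v\|=1$. Write $\mathbb E[y\mid\xi_1]=p(\xi_1)$, where $p=\sigma v+w$ and $\mathbb Ew=0$. Let $y'=y-p(\xi_1)$.

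For any square-integrable symmetric function $h$ of the samples, exchangeability gives $\mathbb E[h^*((A_1+\rho)y-f_1)]=0$. Take $h=v$, and then $h=y-\sigma v=w(\xi_1)+y'$. Since $\mathbb E[y'\mid\xi_1]=0$,

$$\langle v,(A+\rho)p-f\rangle=0,\qquad\langle w,(A+\rho)p-f\rangle+\mathbb E[y'^*(A_1+\rho)y']=0.\tag{8}$$

If $w=0$, the choice $t=v$, $r=1$ works. Otherwise set

$$\tau'=\rho+\frac{\mathbb E[y'^*(A_1+\rho)y']}{\|w\|^2}.$$

By (4), $\mathbb E\|y'\|^2\ge(K-1)\|w\|^2$. Hence $c+\tau'\ge K(c+\rho)$.

Let $V$ be the span of the orthogonal functions $v$ and $w$. The equations (8) say that

$$\langle t,f\rangle=\langle t,(A+\tau')p\rangle-(\tau'-\rho)\sigma\langle t,v\rangle\qquad\text{for all }t\in V.\tag{9}$$

Let $A_0$ be the compression to $V$ of multiplication by $A$. It is Hermitian with spectrum in $[c,L]$, so $A_0+\tau'$ has condition number at most $\kappa_K$. Choose

$$t=\alpha(A_0+\tau')^{-1}v,$$

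with $\alpha>0$ such that $\langle t,Av\rangle=\|v\|_A^2$. Then $\langle t,(A+\tau')p\rangle=\alpha\sigma=\sigma\langle t,(A+\tau')v\rangle$. Thus (9) gives the first identity, with $r=\langle t,v\rangle>0$. The bound on $\|t\|_A$ is (3) with $u=A_0^{1/2}v$ and $S=\alpha(A_0+\tau')^{-1}$.

For the last bound, write $A_0=\begin{pmatrix}m&\bar a\\a&n\end{pmatrix}$ in the basis $(v,w/\|w\|)$. Here $m=\|v\|_A^2$ and $|a|^2\le(m-c)(n-c)\le m(n-c)$. The function $t$ is a positive multiple of $(n+\tau',-a)$, so

$$\frac{\|t-\mathbb Et\|}{\langle t,Av\rangle}=\frac{|a|}{m(n+\tau')-|a|^2}\le\frac{\sqrt{mL}}{mK(c+\rho)}.\qquad\square$$

*Proof of Theorem 1.* Let $Tv=\sigma v$ with $v\ne0$. Apply Lemma A to $f=(A+B)v$, for which $\mathbb Ey=Tv$. By (7),

$$(\operatorname{Re}\sigma)(\|v\|_A^2+\rho r)=\|v\|_A^2+\operatorname{Re}\langle t,Bv\rangle\ge(1-q)\|v\|_A^2>0.$$

If $x_\infty\ne0$, apply the lemma with $v=x_\infty$, $f=(A+B)v+b$, and $\sigma=0$. Since $\mathbb Eb=0$,

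$$(1-q)\|v\|_A^2\le|\langle t-\mathbb Et,b\rangle|\le\frac{\sqrt{LW}}{K(c+\rho)}\|v\|_A.$$

The bound on the gap follows from $\mathbf R_H(v)-\mathbf R_\star\le\|v\|_A^2$.

By Lyapunov's theorem, some $P\succ0$ satisfies $T^\top P+PT=I$. Put $e_k=x_k-x_\infty$ and $V_k=\mathbb E[e_k^\top Pe_k]$. The step has conditional mean $-Te_k$. Its conditional second moment is at most a constant times $\|e_k\|^2+W$. For sufficiently small $\lambda_k$, there are therefore constants $\gamma,C>0$ with

$$V_{k+1}\le(1-\gamma\lambda_k)V_k+C\lambda_k^2W.\tag{10}$$

This forces $V_k\to0$ under the stated conditions. $\square$

*Proof of Corollary 3.* Condition on $x=x_k$ and let $z=x+s_k=-\hat A^{-1}\hat Bx$. Lemma A with $f=-Bx$, $v=\mathbb Ez$, and $\sigma=1$ gives $\|\mathbb Ez\|_A\le q\|x\|_A$. Also

$$z^\top\bar Az\le\kappa\,z^\top\hat Az\le\varepsilon^2\kappa\,x^\top\hat Ax.$$

Splitting $x_{k+1}=(1-\lambda)x+\lambda z$ into its mean and fluctuation,

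$$\mathbb E[x_{k+1}^\top\bar Ax_{k+1}]\le\big[(1-\lambda(1-q))^2+\lambda^2\varepsilon^2\kappa\big]\|x\|_A^2\le(1-\lambda(1-q))\|x\|_A^2.$$

Finally, $\mathbf R_H(x)-\mathbf R_\star$ lies between $\frac{1-\varepsilon}2\|x\|_A^2$ and $\frac{1+\varepsilon}2\|x\|_A^2$. $\square$

## Appendix B. Divergence Below the Threshold

It suffices to construct a problem with $b=0$ in which $T$ is diagonal and has a negative entry $-\gamma$. By (6), the mean of the corresponding coordinate grows by the factor $\prod_{i<k}(1+\gamma\lambda_i)$. Strong convexity and Jensen's inequality then give Theorem 2.

**The general construction.** We have $q>1$. We may assume $c>0$, since a small increase in $c$ preserves this inequality. Put $\tau=(K-1)c+K\rho$, so that $\kappa_K=(L+\tau)/(c+\tau)$. Let

$$A_0=\begin{pmatrix}c&0\\0&L\end{pmatrix},\qquad B_0=-\varepsilon\sqrt{cL}\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad u\propto\begin{pmatrix}\sqrt{(c+\tau)/c}\\\sqrt{(L+\tau)/L}\end{pmatrix}.$$

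Normalize $u$ and complete it to an orthonormal basis $(u,u')$. Note that $-\varepsilon A_0\preceq B_0\preceq\varepsilon A_0$.

In $\mathbb R^{n+1}$ with basis $e_0,\dots,e_n$, let $\xi$ be uniform on $\{\pm e_1,\dots,\pm e_n\}$. Identify the pair $(e_0,\xi)$ with $(u,u')$. On their span set $A(\xi)=A_0$ and $B(\xi)=B_0$. On its orthogonal complement set $A(\xi)=cI$ and $B(\xi)=0$. The law of $(A,B)$ is invariant under each reflection $e_j\mapsto-e_j$, $j\ge1$, so $T$ is diagonal.

Let $y=(\hat A+\rho)^{-1}(\hat A+\hat B)e_0$, so that $T_{00}=\mathbb E[e_0^\top y]$. When the $\xi_i$ are mutually orthogonal, substitution shows that $y=\sigma e_0+\omega\sum_i\xi_i$, where

$$(A_0+\rho\,uu^\top+\tau\,u'u'^\top)(\sigma u+\omega u')=(A_0+B_0)u.$$

Taking the inner product with $t=(A_0+\tau)^{-1}u$ gives

$$\sigma\,t^\top(A_0+\rho)u=t^\top(A_0+B_0)u.$$

The coefficient of $\sigma$ is positive. The right side is a positive multiple of

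$$2-\varepsilon\,\frac{c+L+2\tau}{\sqrt{(c+\tau)(L+\tau)}}=2(1-q).$$

Hence $\sigma<0$, and $\sigma$ does not depend on $n$. Orthogonality fails with probability at most $K^2/n$, and always $\|y\|\le2L/(c+\rho)$. So $T_{00}<0$ for large $n$.

**Dimension two.** Let $\rho=0$, $c=1$, and $K\le\varepsilon^2\kappa/120$. With probability $1-1/K$, take $A=I$ and $B=0$. Otherwise let $(a,a')$ be the vectors $(1,\pm1)/\sqrt2$ in uniformly random order, and take

$$A=Kaa^\top+\kappa a'a'^\top,\qquad B=-\varepsilon\sqrt{K\kappa}\,(aa'^\top+a'a^\top)=-\varepsilon\sqrt{K\kappa}\operatorname{diag}(1,-1).$$

Both assumptions hold, and $T$ is diagonal by reflection in the second coordinate. If $m$ counts the samples of the second kind, then

$$T_{11}=1-\varepsilon\sqrt{\kappa/K}\;\mathbb E[m(\hat A^{-1})_{11}].$$

The event $m=1$ has probability at least $1/e$. On it, $\hat Aa=(2-1/K)a$, so $(\hat A^{-1})_{11}\ge1/4$. Therefore $T_{11}\le1-\sqrt{120}/(4e)<0$. $\square$

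## Appendix C. Convergence for General Objectives

Scale and translate so that $c=1$ and $x^*=0$. Adding a scenario-dependent affine function to $J_L$, or a constant to $J_H$, changes neither the step nor the assumptions. We may thus assume that $J_L$, $\nabla J_L$, and $J_H$ vanish at the origin for every $\xi$. Then $b=\nabla D(0,\xi)$ has mean zero and second moment $W$. Write $\bar D=\mathbb ED$.

Let a star denote convex conjugation, and define

$$\Phi=\big(\mathbb E[(\hat{\mathbf R}_L^K)^*]\big)^*,\qquad F=\Phi+\bar D.$$

By the duality between smoothness and strong convexity, $\Phi$ is $1$-strongly convex and $\kappa$-smooth. Its minimum is $\Phi(0)=0$, so $\|x\|^2\le2\Phi(x)$. The Fenchel–Young inequality gives

$$\Phi(x)=\min\{\mathbb E[\hat{\mathbf R}_L^K(z)]:\ \mathbb Ez=x\},\tag{11}$$

where $z$ ranges over square-integrable functions of the samples. The minimum is attained at $z=\nabla(\hat{\mathbf R}_L^K)^*(\nabla\Phi(x))$, which is symmetric in the samples.

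**Step 1: $\Phi\le\mathbf R_L\le\kappa_K\Phi$.** The first inequality follows by taking $z=x$ in (11).

For the second, write $J_L=\frac12\|\cdot\|^2+\phi$, where $\phi\ge0$ is convex and $(\kappa-1)$-smooth. Let $z$ be optimal in (11), with $\mathbb E[z\mid\xi_1]=x+w(\xi_1)$. Exchangeability, (4), and conditional Jensen give

$$\Phi(x)=\mathbb E[J_L(z,\xi_1)]\ge\tfrac12\|x\|^2+\mathbb E\big[\phi(x+w)+\tfrac K2\|w\|^2\big].$$

Smoothness, Young's inequality, and (5) give

$$\phi(x)\le\phi(x+w)+\frac{\|\nabla\phi(x+w)\|^2}{2K}+\frac{K+\kappa-1}2\|w\|^2\le\kappa_K\big[\phi(x+w)+\tfrac K2\|w\|^2\big].$$

Taking expectations proves the claim.

**Step 2: $F$ is comparable to $\Phi$.** The function $\Omega=\mathbf R_L-\Phi$ is $\kappa$-smooth, and $0\le\Omega\le\kappa\Phi/K$ by Step 1. By (5) and the hypothesis on $K$,

$$\varepsilon|x^\top\nabla\Omega(x)|\le\frac{2\varepsilon\kappa}{\sqrt K}\Phi(x)\le\tfrac18\Phi(x).$$

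Let $U=x^\top\nabla\Phi(x)$, so that $U\ge\Phi(x)$. The convex functions $\varepsilon\mathbf R_L\pm\bar D$ are minimized at the origin. Hence

$$|x^\top\nabla\bar D(x)|\le\varepsilon\,x^\top\nabla\mathbf R_L(x)\le\varepsilon U+\tfrac18\Phi(x)\le\tfrac58U.\tag{12}$$

Thus $x^\top\nabla F(x)\ge\frac38U$. Integrating (12) along rays gives $\frac38\Phi\le F\le2\Phi$.

**Step 3: the available decrease.** Fix $x\ne0$. Let $m(y)=\Phi(y)+\nabla\bar D(x)^\top y$ and $\Gamma=m(x)-\min m$. Note that $\nabla m(x)=\nabla F(x)$. By (12) and (5),

$$\Gamma\ge m(x)-m(0)\ge\tfrac78\Phi(x)-\varepsilon U,\qquad\Gamma\ge\frac{\|\nabla F(x)\|^2}{2\kappa}\ge\frac{9U^2}{256\kappa\Phi(x)}.$$

Use the first bound if $\varepsilon U\le\frac34\Phi(x)$ and the second otherwise. In both cases $\Gamma\ge\theta\Phi(x)$. This also holds at $x=0$.

**Step 4: the loss from sampling.** The functions $\varepsilon J_L\pm(D-b^\top x)$ are convex, nonnegative, and $2\varepsilon\kappa$-smooth. Applying (5) to each gives

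$$\|\nabla D(x,\xi)-b\|^2\le4\varepsilon^2\kappa J_L(x,\xi).$$

The proposal $z=x+s$ satisfies $\nabla\hat{\mathbf R}_L^K(z)=-\nabla\hat D(x)$. The function $y\mapsto\hat{\mathbf R}_L^K(y)+\nabla\bar D(x)^\top y$ is $1$-strongly convex, and its gradient at $z$ is $\nabla\bar D(x)-\nabla\hat D(x)$. Its expected minimum is $\min m$, by the definition of $\Phi$. Using (11) and Step 1,

$$m(\mathbb Ez)-\min m\le\tfrac12\mathbb E\|\nabla\hat D(x)-\nabla\bar D(x)\|^2\le\frac{W+4\varepsilon^2\kappa\mathbf R_L(x)}K\le\frac WK+\frac{\kappa_K}{64\kappa}\Phi(x).$$

Since $\kappa_K\le\kappa$ and $\varepsilon^2\kappa_K\le\frac14+\frac1{256}<\frac13$, the last coefficient is at most $\theta/2$. Convexity of $m$ and Step 3 now yield

$$\nabla F(x)^\top\mathbb Es\le m(\mathbb Ez)-m(x)\le-\frac\theta2\Phi(x)+\frac WK.$$

**Step 5: the recursion.** We have $\|z\|\le\|\nabla\hat D(x)\|\le\|\hat b\|+\varepsilon\kappa\|x\|$. Hence $\mathbb E\|s\|^2\le2W/K+4(1+\varepsilon\kappa)^2\Phi(x)$. The function $F$ is $2\kappa$-smooth, so the bound on $\lambda_k$ gives

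$$\mathbb E[F(x_{k+1})\mid x_k]\le F(x_k)-\frac{\theta\lambda_k}4\Phi(x_k)+\frac{2\lambda_kW}K\le\Big(1-\frac{\theta\lambda_k}8\Big)F(x_k)+\frac{2\lambda_kW}K.$$

Iterate this inequality and use $F\le\mathbf R_H\le\frac32\mathbf R_L\le4\kappa_KF$. Undoing the scaling proves Theorem 4. $\square$

## Appendix D. Convergence to a Wrong Point

We construct a region in which the discrepancy is affine. Typical proposals lie outside this region, but their mean lies inside it.

**Parameters.** Take $c=1$. The hypothesis implies $\kappa\ge256$. Set

$$a=\frac\kappa4,\qquad g=\frac2\varepsilon,\qquad\omega=\frac18\min\Big\{\frac1{\sqrt K},\frac{\sqrt a}K\Big\},\qquad p=2+2K\omega,\qquad\eta=p\omega+\frac{p^2}a.$$

Then $p\le\sqrt a/2$ and $p\omega\le9/32$, so $\eta<1$. Let $t_*=1+\sqrt{1-\eta}$ and $\zeta=(\omega+p/a)/t_*$. These satisfy $0<\zeta<1/2$ and

$$a(\zeta t_*-\omega)=p,\qquad t_*+\zeta p=2.\tag{13}$$

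Finally let $\delta=g\omega+K\omega^2/2$, so that $\delta<g$. The bound $K\le(\varepsilon\kappa/256)^2$ gives $\delta\ge16g^2/\kappa$. Indeed, if $K\le a$, then $\omega\ge16g/\kappa$. If $K>a$, then $K\omega^2/2=\kappa/(512K)\ge32g^2/\kappa$.

**Objectives.** Write $x=(t,w)\in\mathbb R\times\mathbb R^n$, and let the scenario $j$ be uniform on $\{1,\dots,n\}$. Let $Q(w)$ equal $\frac12\|w\|^2$ for $\|w\|\le1$, and $\|w\|-\frac12$ otherwise. Define

$$G_j(x)=\max_{0\le\alpha\le1}\Big\{(1-\alpha)Q(w)+\alpha\big[\delta+g(t-t_*-w_j)\big]-\frac{\delta\alpha^2}4\Big\},$$

$$J_L(x,j)=\tfrac12\|x\|^2+\tfrac a2(w_j-\zeta t)^2+G_j(x),\qquad J_H(x,j)=J_L(x,j)-\varepsilon G_j(x).$$

Each $G_j$ is a maximum of convex functions, so it is convex and Assumption 2 holds.

Put $r_j=\delta+g(t-t_*-w_j)-Q(w)$. The maximizing $\alpha$ is $2r_j/\delta$ clipped to $[0,1]$, and

$$\nabla G_j=(1-\alpha)\nabla Q+\alpha g(e_0-e_j).$$

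Since $\|\nabla r_j\|\le\sqrt2g+1\le2g$, the function $G_j$ has smoothness constant at most $1+8g^2/\delta\le1+\kappa/2$. The smoothness constant of $J_L$ is thus at most $2+5\kappa/16+\kappa/2\le\kappa$, and Assumption 1 holds.

At the origin, $r_j=\delta-gt_*<0$, so $\nabla G_j(0)=0$. Every scenario of both fidelities is therefore minimized at $x^*=0$.

**Proposals.** Let $\mathcal B$ be the ball of radius $R=\delta/(4g)<1/4$ about $(t_*,0)$. It does not contain the origin. On $\mathcal B$, every $r_j$ is at least $\delta/2$, so $\nabla D(x,j)=-2(e_0-e_j)$. For $x_k\in\mathcal B$, the proposal $x_k+s_k$ is therefore

$$z=\arg\min_{x=(t,w)}\ \frac1K\sum_{i=1}^K\big[J_L(x,j_i)-2(t-w_{j_i})\big].$$

This vector does not depend on $x_k$. Strong convexity gives $\|z\|^2\le8$.

If the indices are distinct, then $z=(t_*,\ \omega\sum_ie_{j_i})$. At this point $r_{j_i}=0$, so $\nabla G_{j_i}=(0,w)$. By (13), the derivative in $t$ is $t_*+\zeta p-2=0$. The derivative in each sampled coordinate is $2\omega+(2-p)/K=0$. The remaining derivatives also vanish.

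The indices are distinct with probability at least $1-K^2/n$. Given this event, the mean of the $w$ component has norm $K\omega/\sqrt n$. Since $R$ does not depend on $n$, we can fix $n$ so large that $x^\dagger=\mathbb Ez$ lies within $R/2$ of $(t_*,0)$.

**Convergence.** We may assume $\sum_k\lambda_k^2<\infty$. Let $z_k$ be the i.i.d. copies of $z$ formed from the algorithm's samples. Define $y_0=x_0$ and $y_{k+1}=(1-\lambda_k)y_k+\lambda_kz_k$. Then

$$\mathbb E[\|y_{k+1}-x^\dagger\|^2\mid y_k]\le(1-\lambda_k)^2\|y_k-x^\dagger\|^2+8\lambda_k^2.$$

Consequently $Y_k=\|y_k-x^\dagger\|^2+8\sum_{i\ge k}\lambda_i^2$ is a nonnegative supermartingale. Since $\sum_k\lambda_k=\infty$, its mean tends to zero, and so $y_k\to x^\dagger$ almost surely.

By the maximal inequality, all $y_k$ stay within $R/2$ of $x^\dagger$ with probability at least $1-4Y_0/R^2$. On that event they stay in $\mathcal B$, so $x_k=y_k$ for all $k$. This proves Theorem 5 with $C=32/R^2$. $\square$

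## Appendix E. The MLMC Correction

With the MLMC gradient, the mean step is $-(T'x+\beta')$, where

$$T'=\mathbb E[\hat A^{-1}(\bar A+\hat B)],\qquad\beta'=\mathbb E\big[\hat A^{-1}\big(\nabla D(0,\xi_1)-\mathbb E\nabla D(0,\xi)\big)\big].$$

For real $v\ne0$, let $z=\hat A^{-1}\bar Av$ and $\gamma=(\mathbb E[z^\top\hat Az])^{1/2}$. Cauchy–Schwarz gives $\|v\|_A^2=\mathbb E[z^\top\hat Av]\le\gamma\|v\|_A$, so $\gamma\ge\|v\|_A$. Hence

$$v^\top\bar AT'v=\gamma^2+\mathbb E[z^\top\hat Bv]\ge\gamma^2-\varepsilon\gamma\|v\|_A\ge(1-\varepsilon)\|v\|_A^2.$$

Thus $T'$ is invertible. For all large $k$, the recursion (10) holds with $P=\bar A$, with center $-T'^{-1}\beta'$, and with $W$ replaced by a finite constant. This proves convergence. If $\nabla D(0,\xi)$ is deterministic, then $\beta'=0$. $\square$

## Appendix F. Independent Samples and Nonquadratic Models

For gradient variance at most $1$, the trust-phase theorem in [1, Section 5.1] asserts that $\frac1P\sum_{k=1}^P\mathbb E\|\nabla\mathbf R_H(x_k)\|^2$ is asymptotically at most $1$. The following problem satisfies its hypotheses.

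Let $d=N=1$ and $J_H=50x^2+\xi x$, where $\xi=-3$ with probability $1/10$ and $\xi=1/3$ otherwise. The noise has mean $0$ and variance $1$. Let $J_L=x^2/2$ for $x\ge0$ and $J_L=9x^2/2$ for $x<0$. This model is deterministic, so it is independent of the gradient.

With $v=J_L'(x)-100x$, the proposal is $x+s=\max\{v-\xi,\ (v-\xi)/9\}$. Bound the maximum below by its first entry when $\xi=-3$ and by its second otherwise. Since $|v|\le100|x|$,

$$\mathbb E[s\mid x]\ge\frac v5+\frac4{15}-x\ge\frac4{15}-0.21\,|\mathbf R_H'(x)|.$$

Suppose the asserted bound held for some constant learning rate $\lambda>0$. Summing this inequality and applying Cauchy–Schwarz would give $\liminf_P\mathbb E[x_P]/P\ge\lambda(4/15-0.21)>0$. Then $\mathbb E|\mathbf R_H'(x_P)|^2\to\infty$, which contradicts that bound. $\square$
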